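\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xstar}{X^\star}
\newcommand{\fstar}{f^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits on Subgradient Step Sizes Adapted from\\ Magnitudes and Short-Lag Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a convex $G$-Lipschitz objective with a weak sharp minimum of modulus $\mu$, a constant step size is only guaranteed to bring the subgradient method near the optimal set. One may hope that a step size adapted to the observed subgradients does better. We study deterministic rules for unconstrained problems that have unlimited memory and observe the inner products of subgradients at most $m$ iterations apart. They receive neither objective values nor a bound on the initial distance. Error is the distance of the current iterate to the optimal set, in the worst case over all dimensions.

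Let $\kappa=G/\mu\geq2$. We first show that magnitudes alone ($m=0$) cannot make the errors summable. We then prove that, for large $\kappa$ and $1\leq m\leq\kappa^2/2000$, a rule with summable errors must increase its step size by a total factor of $\kappa^{\Omega(\kappa^2)}$ on some trajectory that starts at a minimizer. A linearly convergent rule with $m=1$ shows that this exponent has the right order. With nonincreasing step sizes, linear convergence is possible exactly when $m\geq\lfloor\kappa^2\rfloor$. Finally, if $m$ and the logarithm of the largest increase are $o(\kappa^2)$, then the constant-step confinement radius of Dwork et al.\ is optimal for its speed of approach, up to a factor $1-o(1)$.
\end{abstract}

\section{Introduction}

Many non-differentiable convex objectives, including all polyhedral functions that have a minimizer, grow at least linearly with the distance to their optimal set. Such functions are said to have weak sharp minima \cite{burke}. When the subgradient method is applied to them, the step size has two competing effects. A large step approaches a remote optimal set quickly, but it can also carry the trajectory far from a minimizer that has already been reached. An adaptive rule must therefore decide which of these two situations it is in.

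For a constant step size $\alpha$, this tradeoff is well understood. Let $G$ bound the subgradients and let $\mu$ be the sharpness modulus. Improving a bound of Johnstone and Moulin \cite{jm}, Dwork et al.\ \cite{dwork} obtained the confinement radius $R_{\mathrm{sharp}}=\alpha\max\{G,G^2/(2\mu)\}$ and showed that constant-step trajectories attain it. They closed by proposing the design of an adaptive rule that uses subgradient magnitudes to converge quickly. Linear convergence is classical when $\fstar$ is known \cite{polyak}, or when $G$, $\mu$, and a bound on the initial distance are known \cite{goffin,shor}. The descending-stairs methods of \cite{jm} and the recent rule of Weraarchakul and Zheng \cite{wz} also take a distance bound as input.

A second line of research adapts the step size to the observed gradients. AdaGrad-Norm uses their magnitudes. The rules of Kesten \cite{kesten}, Pflug \cite{pflug}, Barzilai and Borwein \cite{bb}, Baydin et al.\ \cite{baydin}, and Malitsky and Mishchenko \cite{mm} compare consecutive gradients. Limitations are known for individual rules. Preobrazhenskaia et al.\ \cite{adagrad} gave last-iterate lower bounds for AdaGrad-Norm. Pesme et al.\ \cite{pesme} showed that gradient noise defeats Pflug's test, and they proposed monitoring the distance traveled instead; that distance is also used in \cite{dog}. Lower bounds for whole classes of adaptive methods were proved by Drori and Shamir \cite{drori}, whose step sizes may depend on norms and inner products, and by Carmon and Hinder \cite{carmon}, whose methods do not know the initial distance. Both works concern stochastic gradients.

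To our knowledge, these studies leave open what can be achieved from exact magnitudes and inner products of nearby subgradients. We describe a deterministic rule by two numbers. Its \emph{lag} is the largest separation between two subgradients whose inner product it observes. Its \emph{rebound} is the largest factor by which a step size can exceed an earlier one on a trajectory that starts at a minimizer. The rule may know $G$ and $\mu$, but it is given no objective values and no bound on the initial distance. Table~\ref{tab:summary} lists the rebound that such a rule needs in order to converge quickly.

\begin{table}[h]
\centering
\caption{Rebound needed for the worst-case distances to be summable, where $\kappa=G/\mu\geq2$. The worst case is over unconstrained problems of all dimensions. The second row assumes $\kappa^2\geq6000$. The rules that give the upper bounds converge linearly.}
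\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Lag $m$ & Rebound needed & Theorems\\
\midrule
$m=0$ & no rebound suffices & \ref{thm:magnitudes}\\
$1\leq m\leq\kappa^2/2000$ & $\kappa^{\Theta(\kappa^2)}$ & \ref{thm:main}, \ref{thm:lagone}\\
$m<\lfloor\kappa^2\rfloor$ & more than $1$ & \ref{thm:monotone}\\
$m\geq\lfloor\kappa^2\rfloor$ & $1$ & \ref{thm:longlag}\\
\bottomrule
\end{tabular}
\end{table}

The main result is the lower bound in the second row. We construct two problems that produce identical observations, although one trajectory starts at a minimizer and the other starts arbitrarily far from the optimal set. The same pair shows that short-lag rules with smaller rebound can barely improve on $R_{\mathrm{sharp}}$ without approaching the optimal set more slowly. The argument is a resisting-oracle construction in the tradition of Nemirovski and Yudin \cite{ny}. Like the lower bound of Ma and Chen \cite{machen} for smooth problems, it divides the trajectory into blocks that each end with a distinguished step.

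\section{Background}

Let $f:\R^n\to\R$ be convex and $G$-Lipschitz, with optimal value $\fstar$ and nonempty optimal set $\Xstar$. It has a weak sharp minimum with modulus $\mu$ if $f(x)-\fstar\geq\mu\dist(x,\Xstar)$ for all $x$. Dividing $f$ by $G$ and multiplying the step sizes by $G$ leaves a trajectory unchanged, so we set $G=1$ and $\mu=1/\kappa$. Let $\F_\kappa$ be the class of all such functions, in all dimensions. We assume $\kappa\geq2$ throughout.

A trajectory is a sequence $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k>0$ and $g_k$ is any element of $\partial f(x_k)$. We write
\[
f_k=f(x_k),\qquad d_k=\dist(x_k,\Xstar),\qquad S_k=\sum_{j<k}\alpha_j.
\]

\begin{definition}[Lag and rebound]
A \emph{rule with lag $m$} chooses each $\alpha_k>0$ as an arbitrary function of $k$ and of the numbers
\[
\ip{g_i}{g_j},\qquad 0\leq i,j\leq k,\quad |i-j|\leq m.
\]
The rule may depend on $\kappa$. Its \emph{rebound} is the supremum of $\alpha_k/\alpha_j$ over all $j\leq k$ and all of its trajectories with $f\in\F_\kappa$ and $x_0\in\Xstar$.
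\end{definition}

A rule thus remembers all of its observations and all of its step sizes. The rebound places no restriction on trajectories that start away from the optimal set.

\begin{definition}[Error, radius, and speed]
For a given rule, let $E_k(D)$ be the supremum of $d_k$ over its trajectories with $f\in\F_\kappa$ and $d_0\leq D$. The rule is \emph{fast} if $\sum_kE_k(D)<\infty$ for every $D\geq0$. Its \emph{radius} and \emph{speed} are
\[
R=\limsup_{k\to\infty}E_k(0),\qquad
v=\limsup_{k\to\infty}\ \sup_{D\geq0}\frac{D-E_k(D)}{k}.
\]
\end{definition}

Being fast is much weaker than converging linearly; a rate of $k^{-1.01}$ is enough. We will use the following standard inequalities \cite{bertsekas,dwork}.

\begin{lemma}[Distance inequalities]
If $d_k\leq\Delta$ and $\Delta\geq2\alpha_k\mu$, then
\begin{equation}
d_{k+1}^2\leq\Delta^2-2\alpha_k\mu\Delta+\alpha_k^2.
\label{eq:onestep}
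\end{equation}
Furthermore, for all $i<k$,
\begin{equation}
\norm{x_k-x_i}^2\leq\sum_{j=i}^{k-1}\bigl(2\alpha_j(f_i-f_j)+\alpha_j^2\bigr).
\label{eq:displacement}
\end{equation}
\end{lemma}

\begin{proof}
For any $y$, the subgradient inequality gives $\norm{x_{j+1}-y}^2\leq\norm{x_j-y}^2-2\alpha_j(f_j-f(y))+\alpha_j^2$. Taking $y=x_i$ and summing gives \eqref{eq:displacement}. Taking $y$ to be the minimizer nearest to $x_k$ gives $d_{k+1}^2\leq d_k^2-2\alpha_k\mu d_k+\alpha_k^2$. Since $\Delta\geq2\alpha_k\mu$, this convex quadratic in $d_k\in[0,\Delta]$ is largest at $\Delta$.
\end{proof}

Consider the constant step size $\alpha$. Dwork et al.\ \cite{dwork} proved that a trajectory within distance $R_{\mathrm{sharp}}=\alpha\kappa/2$ of $\Xstar$ remains within that distance, so $R\leq\alpha\kappa/2$. Applying \eqref{eq:onestep} $k$ times and letting $D\to\infty$ gives $v\geq\alpha\mu$. Therefore, a constant step size achieves
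\begin{equation}
R\leq\kappa^2v/2.
\label{eq:benchmark}
\end{equation}

\section{Rules that observe only magnitudes}

In this section, we show that no rule with lag zero improves on \eqref{eq:benchmark}. The two elementary lemmas used for this purpose are also needed in Section~\ref{sec:main}.

\begin{lemma}[Equality in the distance recursion]
\label{lem:cone}
Let $0<a<1$, $r_0\geq0$, and $\alpha_0,\ldots,\alpha_{T-1}>0$. Define $r_k\geq0$ by $r_{k+1}^2=r_k^2-2a\alpha_kr_k+\alpha_k^2$. There is a convex $1$-Lipschitz function $\psi$ on $\R^{T+2}$, with $\psi(0)=0$ and $\psi(z)\geq a\norm z$, that has a trajectory $z_{k+1}=z_k-\alpha_kq_k$ with $\norm{z_k}=r_k$ and unit subgradients $q_0,\ldots,q_T$. For $i\leq j$, the number $\ip{q_i}{q_j}$ depends only on $a$, $r_0$, and $\alpha_0,\ldots,\alpha_{j-1}$. Moreover,
\begin{equation}
aS_T\leq r_T+2a^2\sum_{k<T}r_k.
\label{eq:conesum}
\end{equation}
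\end{lemma}

\begin{proof}
Let $b=\sqrt{1-a^2}$ and let $u_0,\xi_0,\ldots,\xi_T$ be orthonormal. Set $z_0=r_0u_0$ and
\[
q_k=au_k+b\xi_k,\qquad z_{k+1}=z_k-\alpha_kq_k,\qquad u_{k+1}=z_{k+1}/r_{k+1}.
\]
By induction, $z_{k+1}=(r_k-a\alpha_k)u_k-b\alpha_k\xi_k$ has norm $r_{k+1}>0$. Thus $u_{k+1}=c_ku_k-\sqrt{1-c_k^2}\,\xi_k$, where $c_k=(r_k-a\alpha_k)/r_{k+1}$. The number $c_k$ is increasing in $r_k$ and equals $-a$ when $r_k=0$, so $c_k\in[-a,1]$.

We claim that $\ip{q_k}{u_i}\leq a$ for all $i$ and $k$, with equality when $i=k$. For $i\leq k$, this follows from $\ip{q_k}{u_i}=a\ip{u_k}{u_i}$. Next, $\ip{q_k}{u_{k+1}}=ac_k-b\sqrt{1-c_k^2}$ belongs to $[-1,a]$. For $i>k$, we have $\ip{q_k}{u_{i+1}}=c_i\ip{q_k}{u_i}$, and multiplication by $c_i\in[-a,1]$ maps $[-1,a]$ into itself. This proves the claim.

Define $\psi(z)=\max\{a\norm z,\max_k\ip{q_k}{z}\}$. By the claim, $\psi(z_k)=\ip{q_k}{z_k}$, so $q_k\in\partial\psi(z_k)$.

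Finally, $(1-2a^2,2ab)$ is a unit vector. The Cauchy--Schwarz inequality gives
\[
r_{k+1}\geq(1-2a^2)(r_k-a\alpha_k)+2ab^2\alpha_k=(1-2a^2)r_k+a\alpha_k.
\]
Summing over $k<T$ proves \eqref{eq:conesum}.
\end{proof}

\begin{lemma}[Criterion for slow convergence]
\label{lem:criterion}
Fix a rule. Suppose there are real numbers $S_k\geq0$, $\delta_k\geq0$, and $K>0$ such that, for all $k$ and $D$,
\[
E_k(0)\geq\delta_k,\qquad E_k(D)\geq D-\mu S_k,\qquad \mu S_k\leq\delta_k+K\sum_{j<k}\delta_j.
\]
Then the rule is not fast, and $R\geq v/K$.
\end{lemma}

\begin{proof}
If $\sum_kE_k(0)<\infty$, then $S_k$ is bounded. Hence $\inf_kE_k(D)>0$ for large $D$, and the rule is not fast. If $\sum_kE_k(0)=\infty$, it is not fast by definition. For the second claim, we may assume $R<\infty$. Then $\limsup_k\delta_k\leq R$, so $v\leq\limsup_k\mu S_k/k\leq KR$.
\end{proof}

\begin{theorem}[Lag zero]
\label{thm:magnitudes}
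No rule with lag zero is fast, and every such rule satisfies $R\geq\kappa^2v/2$.
\end{theorem}

\begin{proof}
Let $\alpha_k$ be the step sizes chosen when every subgradient has norm one. Apply Lemma~\ref{lem:cone} with $a=\mu$. Since $r_{k+1}\geq r_k-\mu\alpha_k$, the choice $r_0=D$ gives $E_k(D)\geq D-\mu S_k$. The choice $r_0=0$ gives the other hypotheses of Lemma~\ref{lem:criterion}, with $\delta_k=r_k$ and $K=2\mu^2$.
\end{proof}

Because $q_k$ is determined before $\alpha_k$, Lemma~\ref{lem:cone} applies to rules of any lag. Its recursion gives $r_{k+1}^2\geq(1-a^2)r_k^2$. Therefore, every rule satisfies
\begin{equation}
E_k(D)\geq(1-\mu^2)^{k/2}D.
\label{eq:bestrate}
\end{equation}

\section{Rules that observe short-lag inner products}
\label{sec:main}

Appending a term $\mu|\zeta|$ to an objective, where $\zeta$ is a new variable that starts far from zero, adds $\mu^2$ to every inner product of subgradients. We will produce the same shift in all short-lag inner products with an objective whose trajectory starts at a minimizer.

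The difficulty is that a rule can measure changes in the objective by mixing steps of very different sizes. Our objective therefore decreases at a measurable rate for a stretch of iterations, which we call an epoch, and then jumps upward. The observations determine the height of the jump only approximately. This uncertainty hides the additional descent caused by $\mu|\zeta|$.

\subsection{Division of the trajectory into epochs}

Fix an integer $J\geq3$, a horizon $T$, and step sizes $\alpha_0,\ldots,\alpha_{T-1}>0$ such that
\begin{equation}
\alpha_k\leq J^J\alpha_j\qquad\text{whenever }j\leq k.
\label{eq:rebound}
\end{equation}
We divide the indices $0,\ldots,T$ into consecutive epochs, numbered from zero. Epoch $\sigma$ has a first index $k_\sigma$ and a \emph{budget} $L_\sigma$, where $k_0=0$ and $L_0=0$. The budget remaining at an index $k$ of this epoch is
\[
t_k=L_\sigma-(S_k-S_{k_\sigma}).
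\]
The first such index $k<T$ with $\alpha_k>t_k$ \emph{closes} the epoch, and the next epoch begins at $k+1$. Thus $0\leq t_k\leq L_\sigma$ throughout the epoch. For a closed epoch, let $s_\sigma$ be its last step size and let $A_\sigma$ be the sum of its step sizes. Then
\begin{equation}
0<A_\sigma-L_\sigma\leq s_\sigma.
\label{eq:overshoot}
\end{equation}

For a closed epoch $\tau$ and for $\sigma>\tau$, define
\[
\beta_\tau=2+\frac{\log\bigl(s_\tau/\min_{\rho\leq\tau}s_\rho\bigr)}{J\log J},
\qquad
\bar h_{\sigma\tau}=
\begin{cases}
\beta_\tau,&\sigma-\tau=1,\\
1/J,&2\leq\sigma-\tau\leq J+1,\\
0,&\sigma-\tau\geq J+2.
\end{cases}
\]
By \eqref{eq:rebound}, $2\leq\beta_\tau\leq3$. This is the only use of \eqref{eq:rebound}.

When epoch $\sigma\geq1$ begins, define the following in order, for all $\tau<\sigma$:
\begin{align}
P_{\sigma\tau}&=-100s_\tau+\sum_{\tau<\rho<\sigma}A_\rho h_{\rho\tau},\label{eq:P}\\
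L_\sigma&=\max\Bigl\{s_{\sigma-1},\ \max_{\tau<\sigma}P_{\sigma\tau}\Bigr\},\label{eq:L}\\
h_{\sigma\tau}&=\min\bigl\{\bar h_{\sigma\tau},\ -P_{\sigma\tau}/L_\sigma\bigr\}.\label{eq:h}
\end{align}
These quantities depend only on step sizes taken before epoch $\sigma$. In the next subsection, $-h_{\sigma\tau}$ will be the inner product of the subgradients of epoch $\sigma$ with a vector attached to the closing step of epoch $\tau$. The number $P_{\sigma\tau}$ will be the inner product of that vector with the first iterate of epoch $\sigma$.

\begin{lemma}[Size of the coefficients]
\label{lem:coeff}
Let $\sigma\geq1$ and $\tau<\sigma$.
\begin{enumerate}
\item[(a)] We have $s_{\sigma-1}\leq L_\sigma\leq3s_{\sigma-1}$, and $L_\sigma$ equals $s_{\sigma-1}$ or $P_{\sigma,\sigma-2}$. If epoch $\sigma$ is closed, then $A_\sigma\leq3s_{\sigma-1}+s_\sigma$.
\item[(b)] If $\sigma-\tau=1$, then $P_{\sigma\tau}<0$ and $h_{\sigma\tau}=\beta_\tau$.
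\item[(c)] Both $P_{\sigma\tau}/L_\sigma$ and $|h_{\sigma\tau}|$ are at most $1$ if $\sigma-\tau=2$, at most $1/J$ if $3\leq\sigma-\tau\leq J+2$, and at most $0$ if $\sigma-\tau\geq J+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\sigma-\tau\geq2$. By \eqref{eq:h}, $P_{\sigma-1,\tau}\leq-L_{\sigma-1}h_{\sigma-1,\tau}$. Together with \eqref{eq:overshoot}, this gives
\[
P_{\sigma\tau}=P_{\sigma-1,\tau}+A_{\sigma-1}h_{\sigma-1,\tau}
\leq(A_{\sigma-1}-L_{\sigma-1})h_{\sigma-1,\tau}
\leq s_{\sigma-1}\bar h_{\sigma-1,\tau}.
\]
Also, $P_{\sigma,\sigma-1}=-100s_{\sigma-1}$. Part (a) and the bounds on $P_{\sigma\tau}/L_\sigma$ now follow from \eqref{eq:L} and \eqref{eq:overshoot}. The bounds on $|h_{\sigma\tau}|$ then follow from \eqref{eq:h}. Finally, $-P_{\sigma,\sigma-1}/L_\sigma\geq100/3>\beta_{\sigma-1}$, which proves (b).
\end{proof}

The following lemma supplies the margin that absorbs the shift in the inner products.

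\begin{lemma}[Margin at the start of an epoch]
\label{lem:margin}
For $\tau<\sigma$, let $B_{\sigma\tau}$ be the sum of $s_\rho$ over $\max\{\tau,\sigma-J-1\}\leq\rho\leq\sigma-1$. Then
\[
\sum_{\rho=\tau}^{\sigma-1}h_{\sigma\rho}s_\rho\geq L_\sigma+\frac{B_{\sigma\tau}}{2J}.
\]
\end{lemma}

\begin{proof}
Write $B=B_{\sigma\tau}$ and $Q=(\beta_{\sigma-1}-1/J)s_{\sigma-1}-L_\sigma$. By the definition of $\bar h$,
\[
\sum_{\rho=\tau}^{\sigma-1}\bar h_{\sigma\rho}s_\rho=L_\sigma+Q+\frac BJ.
\]
Call $(\bar h_{\sigma\rho}-h_{\sigma\rho})s_\rho\geq0$ the \emph{loss} at $\rho$. By Lemma~\ref{lem:coeff}(b), the loss at $\sigma-1$ is zero. It therefore suffices to show that $Q\geq0$, that the loss at $\sigma-2$ is at most $Q$, and that the losses at $\tau\leq\rho\leq\sigma-3$ total at most $B/(2J)$. If $\sigma=1$, then $L_1=s_0$ and $Q\geq0$, and nothing more is needed. Assume $\sigma\geq2$.

We first consider $\rho=\sigma-2$. Let $\omega=s_{\sigma-2}/s_{\sigma-1}$. The minimum in the definition of $\beta_\tau$ is nonincreasing in $\tau$, so
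\[
\beta_{\sigma-2}-\beta_{\sigma-1}+\frac1J\leq\frac{\log(J\omega)}{J\log J}\leq\omega.
\]
Using this inequality and Lemma~\ref{lem:coeff},
\begin{equation}
P_{\sigma,\sigma-2}=-100s_{\sigma-2}+\beta_{\sigma-2}A_{\sigma-1}
\leq-91s_{\sigma-2}+\beta_{\sigma-2}s_{\sigma-1}
\leq-90s_{\sigma-2}+\Bigl(\beta_{\sigma-1}-\frac1J\Bigr)s_{\sigma-1}.
\label{eq:lagtwo}
\end{equation}
The loss at $\sigma-2$ is at most $2s_{\sigma-2}$. If $L_\sigma=P_{\sigma,\sigma-2}$, then \eqref{eq:lagtwo} gives $Q\geq90s_{\sigma-2}$, as required. Otherwise, $L_\sigma=s_{\sigma-1}$ and $Q\geq\frac23s_{\sigma-1}$. In this case, a positive loss means that $P_{\sigma,\sigma-2}>-s_{\sigma-1}/J$. Then \eqref{eq:lagtwo} gives $90s_{\sigma-2}<3s_{\sigma-1}$, so $Q\geq20s_{\sigma-2}$. In both cases, $Q$ is nonnegative and at least as large as the loss.

Now suppose that the loss is positive at some $\rho$ with $\tau\leq\rho\leq\sigma-3$. By Lemma~\ref{lem:coeff}(c), we have $\rho\geq\sigma-J-2$, and the loss is at most $2s_\rho/J$. By \eqref{eq:h}, $P_{\sigma\rho}>-L_\sigma/J$. Substituting \eqref{eq:P} and using Lemma~\ref{lem:coeff}(a) gives
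\[
100s_\rho<3A_{\rho+1}+\frac1J\Bigl(L_\sigma+\sum_{j=\rho+2}^{\sigma-1}A_j\Bigr)
\leq9s_\rho+3s_{\rho+1}+\frac{4B}{J}.
\]
Here we used that $s_{\rho+1},\ldots,s_{\sigma-1}$ all appear in $B$. There are at most $J$ such indices $\rho$. Summing over them gives $91\sum s_\rho\leq7B$. Their losses therefore total at most $2B/(13J)\leq B/(2J)$.
\end{proof}

\subsection{Objectives with shifted inner products}

\begin{lemma}[Shifting the short-lag inner products]
\label{lem:shift}
Assume \eqref{eq:rebound}, and let $0\leq\gamma\leq1/(8J)$. There is a convex function $\phi^\gamma$ on $\R^{2T+2}$ with a trajectory $y_{k+1}=y_k-\alpha_kp_k^\gamma$ and subgradients $p_0^\gamma,\ldots,p_T^\gamma$ such that the following hold.
\begin{enumerate}
\item[(a)] The function $\phi^\gamma$ is $\sqrt{101+\gamma}$-Lipschitz and has a weak sharp minimum with modulus $1/4$. The point $y_0$ is a minimizer.
\item[(b)] For $i\leq j$, the number $\ip{p_i^\gamma}{p_j^\gamma}$ depends only on $J$, $\gamma$, and $\alpha_0,\ldots,\alpha_{j-1}$.
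\item[(c)] If $|i-j|\leq J$, then $\ip{p_i^\gamma}{p_j^\gamma}=\ip{p_i^0}{p_j^0}+\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct the subgradients. Take one vector $w_\sigma$ for each epoch and one vector $e_k$ for each index $k\leq T$, with inner products
\begin{align*}
\ip{e_k}{e_l}&=100\cdot\mathbf 1_{k=l},\\
\ip{w_\sigma}{w_\tau}&=\mathbf 1_{\sigma=\tau}+\gamma\,\mathbf 1_{|\sigma-\tau|\leq J},\\
\ip{w_\sigma}{e_k}&=
\begin{cases}
-h_{\sigma\tau},&\text{if $k$ closes an epoch $\tau<\sigma$},\\
0,&\text{otherwise}.
\end{cases}
\end{align*}
To see that such vectors exist, consider the proposed Gram matrix. By Gershgorin's theorem, the block belonging to the $w_\sigma$ has eigenvalues at least $1-2J\gamma\geq3/4$. By Lemma~\ref{lem:coeff}, each row and column of the off-diagonal block has absolute sum at most $3+1+1=5$, so this block has operator norm at most $5$. Since $\frac34X^2-10XY+100Y^2\geq\frac14(X^2+Y^2)$ for all real $X$ and $Y$, all eigenvalues of the matrix are at least $1/4$. It is therefore the Gram matrix of vectors in $\R^{2T+2}$.

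For $k$ in epoch $\sigma$, set $p_k=p_k^\gamma=w_\sigma+e_k$. Then $\norm{p_k}^2=101+\gamma$. Part (b) holds because the epoch containing $j$, and its coefficients, are determined by $\alpha_0,\ldots,\alpha_{j-1}$. Part (c) holds because the epochs and coefficients do not depend on $\gamma$, and indices at most $J$ apart lie in epochs at most $J$ apart.

Let $y_k=-\sum_{j<k}\alpha_jp_j$, and define the affine functions
\[
W_\sigma(y)=(1+\gamma)L_\sigma+\ip{w_\sigma}{y-y_{k_\sigma}},\qquad N_k(y)=\ip{e_k}{y}.
\]
Fix an index $i$, and let $\tau$ be its epoch. We bound all of these functions at $y_i$.

\smallskip
\emph{The functions $W_\sigma$ with $\sigma\leq\tau$.} The inner product $\ip{w_\sigma}{p_j}$ equals $1+\gamma$ when $j$ is in epoch $\sigma$, and it is nonnegative when $j$ is in a later epoch. Hence
\begin{equation}
W_\tau(y_i)=(1+\gamma)t_i,\qquad
W_\sigma(y_i)\leq(1+\gamma)(L_\sigma-A_\sigma)<0\quad(\sigma<\tau).
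\label{eq:past}
\end{equation}

\smallskip
\emph{The functions $W_\sigma$ with $\sigma>\tau$.} Let $U$ be the sum of the step sizes $\alpha_j$, $i\leq j<k_\sigma$, that belong to epochs numbered at least $\sigma-J$. Then
\[
W_\sigma(y_i)=(1+\gamma)L_\sigma+\sum_{j=i}^{k_\sigma-1}\alpha_j\ip{w_\sigma}{p_j}
=L_\sigma-\sum_{\rho=\tau}^{\sigma-1}h_{\sigma\rho}s_\rho+\gamma(L_\sigma+U).
\]
Epoch $\tau$ contributes to $U$ only if $\sigma-\tau\leq J$, and it then contributes at most $t_i+s_\tau$. Each later epoch $\rho\geq\sigma-J$ contributes at most $3s_{\rho-1}+s_\rho$. Since $L_\sigma\leq3s_{\sigma-1}$, we obtain $L_\sigma+U\leq4B_{\sigma\tau}+t_i\mathbf 1_{\sigma-\tau\leq J}$. Lemma~\ref{lem:margin} and $4\gamma\leq1/(2J)$ now give
\begin{equation}
W_\sigma(y_i)\leq\gamma t_i\,\mathbf 1_{\sigma-\tau\leq J}\qquad(\sigma>\tau).
\label{eq:future}
\end{equation}

\smallskip
\emph{The functions $N_k$.} If $k\geq i$, then $N_k(y_i)=0$. If $k<i$ does not close an epoch, then $N_k(y_i)=-100\alpha_k$. If $k$ closes an epoch $\rho<\tau$, then \eqref{eq:P} and \eqref{eq:h} give
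\begin{equation}
N_k(y_i)=P_{\tau\rho}+(L_\tau-t_i)h_{\tau\rho}\leq\frac{P_{\tau\rho}}{L_\tau}\,t_i\leq t_i.
\label{eq:noise}
\end{equation}

\smallskip
For $k$ in epoch $\sigma$, let $\ell_k=W_\sigma+N_k$. This affine function has gradient $p_k$. If $\sigma\geq\tau$, then $N_k(y_i)\leq0$ and $W_\sigma(y_i)\leq(1+\gamma)t_i$. If $\sigma<\tau$, then $W_\sigma(y_i)\leq0$ and $N_k(y_i)\leq t_i$. Therefore,
\begin{equation}
\max_k\ell_k(y_i)=\ell_i(y_i)=(1+\gamma)t_i.
\label{eq:active}
\end{equation}

Next, let $Z$ be the polyhedron on which all $W_\sigma$ and all $N_k$ are nonpositive. Collect the positive parts of the numbers $W_\sigma(y_i)$ and $N_k(y_i)$ into a vector $\pi$. By \eqref{eq:past}--\eqref{eq:noise} and Lemma~\ref{lem:coeff},
\[
\norm\pi^2\leq\bigl((1+\gamma)^2+J\gamma^2+1+1/J\bigr)t_i^2\leq4t_i^2.
\]
Let $M$ be the matrix whose columns are the vectors $w_\sigma$ and $e_k$, and let $u=M(M^TM)^{-1}\pi$. Then $M^Tu=\pi$, so $y_i-u\in Z$. Since the eigenvalues of $M^TM$ are at least $1/4$, we have $\norm u\leq2\norm\pi$. Thus
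\begin{equation}
\dist(y_i,Z)\leq4t_i.
\label{eq:distZ}
\end{equation}
In particular, $y_0\in Z$ because $t_0=0$.

Finally, define
\[
\phi^\gamma(y)=\max\Bigl\{\tfrac14\dist(y,Z),\ \max_k\ell_k(y)\Bigr\}.
\]
This function vanishes on $Z$ and is at least $\frac14\dist(y,Z)$ everywhere, which proves (a). By \eqref{eq:active} and \eqref{eq:distZ}, $\phi^\gamma(y_i)=\ell_i(y_i)$. Hence $p_i\in\partial\phi^\gamma(y_i)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Short lag and bounded rebound]
\label{thm:main}
Let $J$ be an integer with $3\leq J\leq\kappa^2/2000$. A rule with lag at most $J$ and rebound at most $J^J$ is not fast. Furthermore, it satisfies
\[
R\geq\Bigl(1-\frac{1000J}{\kappa^2}\Bigr)\frac{\kappa^2v}{2}.
\]
\end{theorem}

\begin{proof}
Define positive constants by
\[
\gamma=\frac1{8J},\qquad\lambda^2=\frac{\mu^2}{\gamma},\qquad
\nu^2=1-1000J\mu^2,\qquad a=\frac\mu\nu.
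\]
Since $\nu^2\geq1/2$, we have $a<1$. Given $\alpha_0,\ldots,\alpha_{T-1}$ satisfying \eqref{eq:rebound}, take $\psi$ from Lemma~\ref{lem:cone} with $r_0=0$, and take $\phi^\gamma$ and $\phi^0$ from Lemma~\ref{lem:shift}. Define
\begin{align*}
f_{\mathrm{near}}(z,y)&=\nu^2\psi(z/\nu)+\lambda^2\phi^\gamma(y/\lambda),\\
f_{\mathrm{far}}(z,y,\zeta)&=\nu^2\psi(z/\nu)+\lambda^2\phi^0(y/\lambda)+\mu|\zeta|.
\end{align*}
The rescaling $\phi\mapsto\lambda^2\phi(\cdot/\lambda)$ preserves the step sizes of a trajectory. It multiplies the iterates, the subgradients, the Lipschitz constant, and the sharpness modulus by $\lambda$.

Both objectives have squared Lipschitz constant at most $\nu^2+\lambda^2(101+\gamma)=\nu^2+(808J+1)\mu^2\leq1$. Their summands depend on separate variables and have moduli $a\nu=\mu$, $\lambda/4\geq\mu$, and $\mu$. Hence both objectives belong to $\F_\kappa$.

We now choose the step sizes by induction. Suppose that $\alpha_0,\ldots,\alpha_{T-1}$ satisfy \eqref{eq:rebound} and are the responses of the rule to the subgradients $g_k=(\nu q_k,\lambda p_k^\gamma)$, $k<T$. Let $\alpha_T$ be its response after $g_T$. The subgradients $g_0,\ldots,g_T$ come from a trajectory of the rule on $f_{\mathrm{near}}$ that starts at a minimizer. The assumption on the rebound therefore shows that \eqref{eq:rebound} also holds with $\alpha_T$ included. By Lemmas~\ref{lem:cone} and~\ref{lem:shift}(b), increasing the horizon does not change any earlier inner product. The induction thus defines an infinite sequence $\alpha_k$, and the $z$-component of the trajectory gives
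\[
E_T(0)\geq\nu r_T\qquad\text{for every }T.
\]

Next, let $D>\mu S_T$ and start $f_{\mathrm{far}}$ at $(0,0,D)$, so that $d_0=D$. With the same step sizes, the last coordinate is $D-\mu S_k>0$ for $k\leq T$. We may therefore select the subgradients $\tilde g_k=(\nu q_k,\lambda p_k^0,\mu)$. Since $\lambda^2\gamma=\mu^2$, Lemma~\ref{lem:shift}(c) gives
\[
\ip{\tilde g_i}{\tilde g_j}=\ip{g_i}{g_j}\qquad\text{whenever }|i-j|\leq J.
\]
The rule makes the same observations on both problems, so this is also one of its trajectories. Hence $E_T(D)\geq D-\mu S_T$. This inequality is trivial when $D\leq\mu S_T$.

After multiplying \eqref{eq:conesum} by $\nu$, we can apply Lemma~\ref{lem:criterion} with $\delta_k=\nu r_k$ and $K=2a^2=2\mu^2/\nu^2$. This proves both claims.
\end{proof}

If the lag and the logarithm of the rebound are both $o(\kappa^2)$, we may take $J=o(\kappa^2)$. The constant-step bound \eqref{eq:benchmark} is then optimal up to a factor $1-o(1)$.

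Theorem~\ref{thm:main} allows the rule to know $\kappa$ but not the initial distance. The same construction applies in the opposite situation, in which one rule must serve every $\kappa$ but may assume $d_0\leq1$. A superscript will indicate the class in which the error is measured.

\begin{corollary}[Known distance and unknown modulus]
\label{cor:unknown}
Suppose a rule has finite lag, has finite rebound on $\F_{60}$, and satisfies $\sum_kE_k^{60}(0)<\infty$. Then, for all sufficiently large $\kappa$, the same rule has $E_k^\kappa(1)\geq1/2$ for every $k$.
\end{corollary}

\begin{proof}
Choose $J\geq3$ so that the lag is at most $J$ and the rebound on $\F_{60}$ is at most $J^J$. Repeat the preceding construction with
\[
\nu^2=1/2,\qquad a=1/2,\qquad\lambda^2=1/204,\qquad\gamma=204\mu^2,
\]
where $\kappa\geq60$ is large enough that $\gamma\leq1/(8J)$. We still have $\lambda^2\gamma=\mu^2$ and $\nu^2+\lambda^2(101+\gamma)\leq1$. Since $\min\{a\nu,\lambda/4\}\geq1/60$, we have $f_{\mathrm{near}}\in\F_{60}$ and $f_{\mathrm{far}}\in\F_\kappa$. By \eqref{eq:conesum}, $S_T\leq C$ for all $T$, where $C=2\sqrt2\sum_kE_k^{60}(0)$ does not depend on $\kappa$. Thus $E_T^\kappa(1)\geq1-C/\kappa$.
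\end{proof}

\subsection{A sharper threshold for nonincreasing step sizes}

When the step sizes do not increase, the factor $1/2000$ can be removed. The hard objective is $\|x\|_\infty$, which Dwork et al.\ used to attain $R_{\mathrm{sharp}}$.

\begin{theorem}[Nonincreasing step sizes]
\label{thm:monotone}
Suppose a rule has lag less than $N=\lfloor\kappa^2\rfloor$ and chooses nonincreasing step sizes when the subgradients are orthonormal. Then it is not fast. In particular, no rule with lag less than $N$ and rebound $1$ is fast.
\end{theorem}

\begin{proof}
Let $\alpha_k$ be the step sizes chosen for orthonormal subgradients, and let $\xi_0,\xi_1,\ldots$ denote the coordinate vectors. Fix $k$ and consider $f=\dist(\cdot,C)\in\F_\kappa$, where
\[
C=\{x\in\R^{k+1}:\ \ip{\xi_j}{x}\leq0\text{ for }j<k,\ \ \ip{\xi_k}{x}=0\}.
\]
For $j\leq k$, the point $x_j=-\sum_{i<j}\alpha_i\xi_i$ belongs to $C$, and $\xi_j$ is an outward unit normal to $C$ at this point. Thus $\xi_j\in\partial f(x_j)$, and $d_{k+1}=\alpha_k$. This shows that $E_{k+1}(0)\geq\alpha_k$. It also shows that the sequence $\alpha_k$ is nonincreasing if the rebound is $1$.

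Suppose the rule is fast. Then $\sum_k\alpha_k<\infty$, so $F_k=1+\sum_{j\geq0}\alpha_{k+jN}$ is finite and nonincreasing in $k$. The function $\|x\|_\infty$ on $\R^N$ has modulus $1/\sqrt N\geq\mu$ and belongs to $\F_\kappa$. Start at $x_0=(F_0,\ldots,F_{N-1})$ and select $g_k=\xi_{k\bmod N}$.

Any $N$ consecutive vectors $g_k$ are orthonormal, so the rule chooses the step sizes $\alpha_k$. Step $k$ replaces the coordinate $F_k$ by $F_k-\alpha_k=F_{k+N}$. By induction, the coordinates of $x_k$ are $F_k,\ldots,F_{k+N-1}$, with the largest, $F_k$, in position $k\bmod N$. Hence $g_k$ is a valid subgradient. However, $d_k\geq1$ for every $k$, which is a contradiction.
\end{proof}

This theorem also covers several lag-one rules whose step sizes can increase on other inputs. For orthonormal subgradients, the two Barzilai--Borwein formulas \cite{bb} give $\alpha_k=\alpha_{k-1}$ and $\alpha_k=\alpha_{k-1}/2$. Hypergradient descent \cite{baydin} gives $\alpha_k=\alpha_{k-1}$, and the rule of \cite{mm} gives $\alpha_k=\alpha_{k-1}/\sqrt8$.

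\section{Rules that attain the bounds}

We now show that the threshold of Theorem~\ref{thm:monotone} is exact and that the logarithm of the rebound in Theorem~\ref{thm:main} has the right order. Both of our rules first find a bound on the distance to $\Xstar$. They then switch to the geometric schedule of Shor and Goffin \cite{goffin,shor}.

\begin{lemma}[Distance certificate]
\label{lem:certificate}
Let $i<k$ and $S=S_k-S_i$. If $\norm{x_k-x_i}\leq\theta S$ for some $\theta<\mu$, then $d_k\leq2S/(\mu-\theta)$.
\end{lemma}

\begin{proof}
Let $x^\star$ be the minimizer nearest to $x_k$. For $i\leq j<k$, we have $\norm{x_j-x_k}\leq S$, so
\[
\mu(d_k-S)\leq\mu d_j\leq\ip{g_j}{x_j-x^\star}\leq\ip{g_j}{x_k-x^\star}+S.
\]
Averaging with weights $\alpha_j/S$ gives $\mu(d_k-S)\leq\theta d_k+S$. Since $\mu\leq1$, the claim follows.
\end{proof}

Once a bound $d_k\leq\Delta_k$ with $\Delta_k>0$ is known, we set, for $j\geq k$,
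\begin{equation}
\alpha_j=\min\{1,\mu\Delta_j\},\qquad
\Delta_{j+1}^2=\Delta_j^2-2\alpha_j\mu\Delta_j+\alpha_j^2.
\label{eq:finish}
\end{equation}
Since $2\alpha_j\mu\leq2\mu^2\Delta_j\leq\Delta_j$, inequality \eqref{eq:onestep} gives $d_j\leq\Delta_j$ for all $j\geq k$. While $\mu\Delta_j\geq1$, each iteration reduces $\Delta_j^2$ by at least $1$. Afterward, each iteration multiplies it by $1-\mu^2$. These step sizes are nonincreasing and at most $1$. Consequently, if $k$ and $\Delta_k$ are bounded in terms of $D$ and $\kappa$ whenever $d_0\leq D$, and the earlier step sizes are bounded in terms of $\kappa$, then
\begin{equation}
E_j(D)\leq C(D,\kappa)\,(1-\mu^2)^{j/2}\qquad\text{for all }j,
\label{eq:linear}
\end{equation}
with $C(D,\kappa)<\infty$. By \eqref{eq:bestrate}, no rule has a better linear rate.

\begin{theorem}[Lag $\lfloor\kappa^2\rfloor$]
\label{thm:longlag}
There is a rule with lag $\lfloor\kappa^2\rfloor$ whose step sizes are nonincreasing on every trajectory and that satisfies \eqref{eq:linear}.
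\end{theorem}

\begin{proof}
Let $M=\lfloor\kappa^2\rfloor+1$, and fix $\theta$ with $1/\sqrt M<\theta<\mu$. Use step size $1$ until the last $M$ steps satisfy
\[
\norm{g_i+\cdots+g_{i+M-1}}\leq\theta M.
\]
This test requires only inner products at lag at most $M-1$. When it succeeds, Lemma~\ref{lem:certificate} gives $d_{i+M}\leq2M/(\mu-\theta)$, and we switch to \eqref{eq:finish}.

Suppose $d_0\leq D$ and the test fails for $i=0,\ldots,T-1$. Summing \eqref{eq:displacement} over these windows gives
\[
T(\theta^2M^2-M)\leq2\sum_{l<M}\sum_{i<T}(f_i-f_{i+l})
\leq2\sum_{l<M}\sum_{i<l}(f_i-\fstar)\leq2M^2(D+M).
\]
Since $\theta^2M>1$, this bounds $T$ in terms of $D$ and $\kappa$.
\end{proof}

The second rule uses rapidly increasing step sizes to estimate changes in the objective from consecutive subgradients.

\begin{theorem}[Lag one]
\label{thm:lagone}
Let $\Lambda=(64\kappa^2)^{128\kappa^2+1}$. There is a rule with lag one that satisfies \eqref{eq:linear} and, on every trajectory, has $\alpha_k\leq\Lambda\alpha_j$ for all $j\leq k$.
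\end{theorem}

\begin{proof}
Let $\varepsilon=\mu^2/64$, so that $\Lambda=\varepsilon^{-1-2/\varepsilon}$. Write $\chi_l=\ip{g_l}{g_{l+1}}$, and note that $\chi_l$ is known when $\alpha_{l+1}$ is chosen.

The rule begins with a sequence of \emph{ramps}. A ramp that starts at index $i$ uses $\alpha_{i+j}=\varepsilon^{-j}$. It ends with the first step $l>i$ such that
\[
\chi_l\geq\chi_{l-1}-\varepsilon,
\]
and the next ramp starts at $l+1$. Because $|\chi_l|\leq1$, we have $l-i\leq1+2/\varepsilon$. Hence all step sizes of a ramp lie in $[1,\Lambda]$, and their sum is at most $2\Lambda$.

We first estimate the change in $f$ during one ramp. The subgradient inequalities at $x_{l+1}$ and $x_{l-1}$ give
\[
f_l-f_{l+1}\geq\alpha_l\chi_l,\qquad
f_{l-1}-f_{l+1}\leq\alpha_{l-1}+\alpha_l\chi_{l-1}\leq\alpha_{l-1}+\alpha_l(\chi_l+\varepsilon).
\]
Since $f$ is $1$-Lipschitz and $\alpha_i+\cdots+\alpha_{l-1}\leq2\varepsilon\alpha_l$, it follows that
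\[
|f_i-f_{l+1}-\alpha_l\chi_l|\leq3\varepsilon\alpha_l.
\]
If a ramp is due to start at $k$, let $V_k$ be the sum of the estimates $\alpha_l\chi_l$ from all completed ramps. Then
\begin{equation}
|f_0-f_k-V_k|\leq3\varepsilon S_k.
\label{eq:estimate}
\end{equation}
Let $V_k^*$ be the largest of these sums so far, including $V_0=0$. We stop the ramps at the first such $k$ for which
\begin{equation}
V_k^*+3\Lambda\leq4\varepsilon S_k.
\label{eq:stop}
\end{equation}

If $d_0\leq D$, then \eqref{eq:estimate} gives $V_k^*\leq D+3\varepsilon S_k$. Thus \eqref{eq:stop} holds once $\varepsilon S_k\geq D+3\Lambda$. Since $k\leq S_k\leq\Lambda k$ and the ramps have bounded length, the stopping index $k$ and the sum $S_k$ are bounded in terms of $D$ and $\kappa$.

At the stopping index, \eqref{eq:estimate} gives $f_0-f_j\leq V_k^*+3\varepsilon S_k+2\Lambda$ for every $j<k$. By \eqref{eq:displacement} and \eqref{eq:stop},
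\[
\norm{x_k-x_0}^2\leq2S_k\bigl(V_k^*+3\varepsilon S_k+2\Lambda\bigr)+\Lambda S_k
\leq14\varepsilon S_k^2\leq(\mu S_k/2)^2.
\]
Lemma~\ref{lem:certificate} now gives $d_k\leq4S_k/\mu$, and we switch to \eqref{eq:finish}. The remaining step sizes are nonincreasing and at most $1$, so no step size exceeds an earlier one by a factor greater than $\Lambda$.
\end{proof}

\begin{corollary}[Order of the least rebound]
Suppose $\kappa^2\geq6000$ and $1\leq m\leq\kappa^2/2000$. Let $\Lambda^\star$ be the infimum of the rebounds of fast rules with lag $m$, and let $J=\lfloor\kappa^2/2000\rfloor$. Then
\[
J^J\leq\Lambda^\star\leq(64\kappa^2)^{128\kappa^2+1}.
\]
In particular, $\log\Lambda^\star=\Theta(\kappa^2\log\kappa)$, uniformly in $m$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:lagone}.
\end{proof}

\section{Discussion}

Three levels of information lead to three different answers for a rule that does not know the initial distance. With magnitudes alone, no rule has summable worst-case errors, and the radius $R_{\mathrm{sharp}}$ of \cite{dwork} is exactly optimal for its speed. The adaptive rule proposed there would therefore need some further input to be fast in this sense.

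With inner products at short lags, linear convergence becomes possible, but for large $\kappa$ it requires step sizes that rebound by a factor of $\kappa^{\Theta(\kappa^2)}$. The order of the exponent is the same at lag one as at lag $\kappa^2/2000$. The rule of Theorem~\ref{thm:lagone} serves to show that this lower bound is tight. It is not intended for computation, since its initial phase can be exponentially long.

At lag $\lfloor\kappa^2\rfloor$, no rebound is needed, and testing the norm of a moving sum of subgradients is enough. This agrees with the use of the distance traveled in \cite{pesme,dog}, since that distance involves inner products at long lags.

Several restrictions should be kept in mind. The lower bounds concern deterministic rules, the current iterate, and worst-case subgradient selection. The objectives in Theorems~\ref{thm:magnitudes} and~\ref{thm:main} and Corollary~\ref{cor:unknown} depend on the horizon $T$ and have dimension at most $3T+5$. The upper bounds require $\kappa$ to be known and are proved only for unconstrained problems. We have not determined the least rebound for lags between $\kappa^2/2000$ and $\lfloor\kappa^2\rfloor$, or in a fixed dimension.

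\begin{thebibliography}{99}

\bibitem{bb} J.~Barzilai and J.~M. Borwein. Two-point step size gradient methods. \emph{IMA Journal of Numerical Analysis}, 8, 1988.

\bibitem{baydin} A.~G. Baydin, R.~Cornish, D.~Mart\'inez Rubio, M.~Schmidt, and F.~Wood. Online learning rate adaptation with hypergradient descent. \emph{ICLR}, 2018.

\bibitem{bertsekas} D.~P. Bertsekas. \emph{Convex Optimization Algorithms}. Athena Scientific, 2015.

\bibitem{burke} J.~V. Burke and M.~C. Ferris. Weak sharp minima in mathematical programming. \emph{SIAM Journal on Control and Optimization}, 31, 1993.

\bibitem{carmon} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

\bibitem{drori} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845, 2019.

\bibitem{dwork} N.~Dwork, C.~Tsao, J.~Balb\'as, C.~Coleman, and J.~M. Pauly. Bounds on the distance of subgradient trajectories to the optimal set. arXiv:2611.31773, 2026.

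\bibitem{goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13, 1977.

\bibitem{dog} M.~Ivgi, O.~Hinder, and Y.~Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. \emph{ICML}, 2023.

\bibitem{jm} P.~R. Johnstone and P.~Moulin. Faster subgradient methods for functions with H\"olderian growth. \emph{Mathematical Programming}, 180, 2020.

\bibitem{kesten} H.~Kesten. Accelerated stochastic approximation. \emph{Annals of Mathematical Statistics}, 29, 1958.

\bibitem{machen} J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

\bibitem{mm} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. \emph{ICML}, 2020.

\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

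\bibitem{pesme} S.~Pesme, A.~Dieuleveut, and N.~Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. \emph{ICML}, 2020.

\bibitem{pflug} G.~C. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA Collaborative Paper, 1983.

\bibitem{polyak} B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 9, 1969.

\bibitem{adagrad} M.~Preobrazhenskaia, M.~Sidorov, I.~Preobrazhenskii, and E.~Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.

\bibitem{shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{wz} K.~Weraarchakul and Y.~Zheng. Distance-certified Polyak-type stepsizes for subgradient methods under H\"older growth. arXiv:2611.19788, 2026.

\end{thebibliography}

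\end{document}
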